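# A Spectral Law for the Local Switching Rate in Switched Dynamical Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper asks how many switching times of a schedule must remain if they are moved and merged, while the state is kept within $\varepsilon$ of its original trajectory in a prescribed norm. Consider any system with $m$ Lipschitz modes that do not all agree at the initial state. On a sufficiently short horizon $T$ (any horizon, if the modes are constant vectors) and for small $\varepsilon$, the answer for the worst schedule is of order $\omega T/\varepsilon$. Here $\omega$ is a fundamental Dirichlet frequency of the unit ball, determined by the differences of the modes at the initial state. The implied constants do not depend on the system, the dimension, the number of modes, or the norm. A one-pass algorithm attains this rate. In the same setting, inserting and reordering modes saves at most a factor of order $\log m$, and it can save that much. For bounded modes and a running cost whose derivatives are bounded and Lipschitz, on any finite horizon, merging down to $N$ switching times raises the optimal cost in $\mathbb R^n$ by $O(\min\{1/N,n/N^2\})$, which is sharp in the worst case.**

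## I. Introduction

A switched dynamical system consists of a family of vector fields, called modes, and a schedule that selects one of them at each time. In the autonomous case the state obeys

$$\dot x(t)=f_{\sigma(t)}(x(t)),\qquad x(0)=x_0\in\mathbb R^n,\qquad t\in[0,T], \tag{1}$$

where $\sigma$ takes values in an index set $A$. When one controller is shared among many subsystems, both $n$ and the number of modes are large, and every change of mode has a price.

The optimization of the switching times for a fixed mode sequence was studied in [16] and [4]. Ref. [4] expresses the whole gradient through one costate, and it proposes to treat the number of switching times as a variable. This number falls when switching times merge, and it rises when a mode is inserted (see also [1]). These works leave open how many switching times are needed, and what insertion can achieve that merging cannot.

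Trajectories of the convexified system can be approximated by switched ones [2]. Rounding methods have an error of first order in the grid size [11]. Tight bounds on the accumulated control deviation are known for sum-up rounding [7], and bounds under a limit on the number of switchings are given in [12]. These estimates measure the error mode by mode, and so they do not reflect the geometry of a particular system.

This paper gives matching upper and lower bounds for each individual system and each norm. Our main result, Theorem 4.1, states that on short horizons and for small tolerances $\varepsilon$, the worst schedule needs $\omega(x_0)T/\varepsilon$ switching times, up to absolute constant factors. The number $\omega(x_0)^2$ is the largest principal Dirichlet eigenvalue, on the unit ball of the norm, of an average of the operators $-\big((f_\alpha(x_0)-f_\beta(x_0))\cdot\nabla\big)^2$. Theorem 5.1 compares merging with insertion in this setting, and Theorem 5.2 treats the cost functional of [4] on arbitrary finite horizons.

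The closest ideas come from discrepancy theory. Smirnov and Vershynin [14] confine a random walk to a convex body by discarding steps so as to preserve a density. They bound the discard rate by Fisher information and by a Dirichlet eigenvalue, and they prove a converse in dimension one. Guo, Fang and Lu [5] use directional total variation, and the associated Cheeger constant, as a sufficient condition for balancing vectors. Our upper bound follows the same principle of a preserved density, which also underlies the lazy algorithms of [6]. Its Euclidean order $\sqrt n$ agrees with that of the Steinitz problem [8]. The main new steps are a converse that holds for every convex tolerance and every family of modes, and a merging rule whose expected effect on the cost is of second order.

Section II formulates the problem and defines the constant that governs it. Section III presents the merging algorithm, and Section IV proves the lower bound and the main theorem. Section V treats mode insertion and the cost functional, and Section VI concludes the paper.

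## II. Problem Formulation and the Switching Constant

Let $\|\cdot\|$ be a norm on $\mathbb R^n$ with open unit ball $K$, and let $|\cdot|$ be the Euclidean norm. Let $A$ have $m\ge2$ elements, and assume that

$$\|f_\alpha(x)\|\le F,\qquad \|f_\alpha(x)-f_\alpha(y)\|\le\Lambda\|x-y\| \tag{2}$$

for all $\alpha,x,y$. Locally Lipschitz modes with a bounded reachable set, such as linear ones, can be cut off so as to satisfy Eq. (2).

A *schedule* is a piecewise constant function $\sigma:[0,T]\to A$ with finitely many pieces. Its *mode sequence* lists its successive values. We write $\#\sigma$ for its number of switching times and $x_\sigma$ for its trajectory. A schedule $\sigma'$ is a *merger* of $\sigma$ if its mode sequence is a subsequence of that of $\sigma$. Equivalently, $\sigma'$ is obtained by moving the switching times of $\sigma$ within the closed simplex $0\le\tau_1\le\tau_2\le\dots\le T$. Define

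$$N(\varepsilon)=\sup_\sigma\ \min\Big\{\#\sigma':\ \sigma'\text{ is a merger of }\sigma,\ \max_t\|x_{\sigma'}(t)-x_\sigma(t)\|\le\varepsilon\Big\}.$$

Define $N^*(\varepsilon)$ in the same way, with $\sigma'$ ranging over all schedules.

For a probability density $\rho$ and a vector $w$, the directional variation is

$$V_w(\rho)=\lim_{s\downarrow0}\frac1s\int|\rho(y+sw)-\rho(y)|\,dy .$$

The limit exists in $[0,\infty]$ and equals the supremum over $s>0$ (see [5, Lemma 3.1]). For $C^1$ densities it equals $\int|w\cdot\nabla\rho|$. It is subadditive and absolutely homogeneous in $w$, and convex in $\rho$. Convolution does not increase it, and dilating $\rho$ by a factor $r$ divides it by $r$. For a bounded set $D$, define the *switching constant*

$$h(D,K)=\inf_\rho\ \sup_{w\in D}V_w(\rho), \tag{3}$$

where $\rho$ ranges over the $C^1$ probability densities with compact support in $K$.

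**Lemma 2.1.**

(i). $\|w\|\le h(D,K)$ for every $w\in D$.

(ii). Every probability density vanishing a.e. outside $rK$ satisfies $\sup_{w\in D}V_w(\rho)\ge h(D,K)/r$. The infimum in Eq. (3) may be restricted to even densities.

(iii). $h(D,K)$ is continuous in $D$ for the Hausdorff distance.

(iv). If $K$ contains the cube $(-s,s)^n$, then $h(D,K)\le(\pi/s)\sup_{w\in D}|w|$.

*Proof.* (i). For $w\ne0$, a shift by $2w/\|w\|$ makes the supports disjoint. Hence $2\le 2V_w(\rho)/\|w\|$.

(ii). Rescale $\rho$, shrink it slightly, and mollify it. For the second assertion, average $\rho(y)$ and $\rho(-y)$.

(iii). Fix an admissible $\rho_1$ and a number $b$ with $V_w(\rho_1)\le b\|w\|$ for all $w$. Let $D$ and $D'$ be at distance at most $\eta$. Convolving the $(1-\theta)$-dilate of an admissible density with the $\theta$-dilate of $\rho_1$ gives $h(D',K)\le h(D,K)/(1-\theta)+b\eta/\theta$ for every $\theta\in(0,1)$. The same holds with $D$ and $D'$ exchanged.

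(iv). As in [14], take $\rho(y)=\prod_i s^{-1}\cos^2(\pi y_i/2s)$ on the cube. Then $V_w(\rho)^2\le\int(w\cdot\nabla\rho)^2/\rho=\pi^2|w|^2/s^2$, and part (ii) applies. ■

Let $D(x)=\{f_\alpha(x)-f_\beta(x):\alpha,\beta\in A\}$ and $h(x)=h(D(x),K)$. For a probability vector $u$ on $D(x)$, let

$$\lambda_u=\inf_{0\ne\psi\in C_c^1(K)}\frac{\sum_wu_w\int(w\cdot\nabla\psi)^2}{\int\psi^2},\qquad \omega(x)=\sup_u\sqrt{\lambda_u}.$$

Thus $\lambda_u$ is the bottom of the Dirichlet spectrum of $-\sum_w u_w(w\cdot\nabla)^2$ on $K$. This operator may be degenerate.

**Proposition 2.1.** For every $x$, $\ \tfrac12h(x)\le\omega(x)\le2h(x)$.

*Proof.* The function $\sum_wu_wV_w(\rho)$ is linear in $u$ and convex in $\rho$. By the minimax theorem, $h(x)=\sup_u\inf_\rho\sum_wu_wV_w(\rho)$. For $\rho=\psi^2$ with $\|\psi\|_2=1$, we have $V_w(\rho)\le2\|w\cdot\nabla\psi\|_2$. Hence $h(x)\le2\omega(x)$.

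For the converse, write $I(p)=\int (p')^2/p$ for a density on the line. We use two facts from [3, Propositions 3.3 and 4.1]. The functional $I$ is convex under mixtures, and

$$I(p_1*p_2*p_3)\le\tfrac12\sum_{i<j}\|p_i\|_{TV}\|p_j\|_{TV},$$

where $\|p\|_{TV}$ is the total variation of the function $p$.

Take three independent vectors with an admissible density $\rho$, and condition each on the line parallel to $w\ne0$ that contains it. In the parameter of that line, each conditional density has mean total variation $V_w(\rho)$. Therefore $\rho_3=\rho*\rho*\rho$ satisfies $\int(w\cdot\nabla\rho_3)^2/\rho_3\le\frac32V_w(\rho)^2$.

Now use $(\rho_3+\theta^2)^{1/2}-\theta$ as a test function on $3K$, let $\theta\downarrow0$, and rescale to $K$. This gives $\lambda_u\le\frac{27}{8}h(x)^2$. ■

**Example.** Let the modes be the constant unit vectors $e_1,\dots,e_n$, with $n\ge2$, and use the $\ell_p$ norm. Then

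$$\tfrac12n^{1/p}\le h\le\sqrt2\,\pi\,n^{1/p}. \tag{4}$$

The upper bound is Lemma 2.1(iv). For the lower bound, let $y$ have an admissible density, and put $V=\max_{i,k}V_{e_i-e_k}(\rho)$. The density of each coordinate $y_i$ has total variation at most $V$, so it is bounded by $V/2$. Thus $E|y_i|\ge1/(2V)$, whereas the vector $(E|y_i|)_i$ has norm less than $1$.

## III. Algorithm

The algorithm of this section changes the durations of the pieces of a schedule so that most of them vanish.

Choose a grid $0=s_0<\dots<s_M=T$ that contains the switching times of $\sigma$. Let $\ell_j=s_j-s_{j-1}$, and let $\alpha_j$ be the mode on the $j$th cell. Given new durations $d_j\ge0$, put $t_j=d_1+\dots+d_j$ and $t_0=0$. Apply $\alpha_j$ on $[t_{j-1},t_j)$ for $j<M$, and apply $\alpha_M$ from $t_{M-1}$ onwards. The restriction to $[0,T]$ is a merger $\sigma'$, and $\#\sigma'$ is at most the number of positive $d_j$.

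**Merging algorithm.**

*Parameters:* a compactly supported $C^1$ probability density $\rho$ on a Euclidean space, and nonzero vectors $g_1,\dots,g_M$ in that space.

*Step 1:* Draw $(y_0,\lambda)$ uniformly from $U=\{(y,\lambda):0<\lambda<\rho(y)\}$. Then perform Steps 2 and 3 for $j=1,\dots,M$.

*Step 2:* Find the connected component $I_j$ of $\{s:\rho(y_{j-1}+sg_j)>\lambda\}$ that contains $0$. Denote its length by $c_j$.

*Step 3:* Let $d_j$ be the integer multiple of $c_j$ such that $d_j-\ell_j\in I_j$. Set $y_j=y_{j-1}+(d_j-\ell_j)g_j$.

The point $y_j$ records the accumulated error. It drifts along a chord of the set $\{\rho>\lambda\}$, and the cell is discarded unless the point would leave the chord. In that case the mode is applied long enough to carry the point across.

**Lemma 3.1.** Almost surely the algorithm is well defined and $d_j\ge0$. Moreover:

(i). Each $y_j$ has density $\rho$, and $\sum_{i\le j}(d_i-\ell_i)g_i=y_j-y_0$.

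(ii). $E\,d_j=\ell_j$ and $\Pr(d_j>0)\le\frac12\ell_jV_{g_j}(\rho)$.

(iii). If $\rho$ is even, then $E[d_j(y_{j-1}+y_j)]=0$.

*Proof.* Partition $U$ into chords parallel to $(g_j,0)$. On each chord, Step 3 is the rotation by $-\ell_j$ modulo $c_j$, which is defined at all but at most one point and preserves length. By Fubini's theorem, it preserves the uniform law on $U$. This proves (i). Also $d_j>\ell_j-c_j>-c_j$, and so $d_j\ge0$.

Given the chord, both $y_{j-1}$ and $y_j$ are uniform on it. The conditional mean of $d_j$ is therefore $\ell_j$, and

$$\Pr(d_j>0)\le E[d_j/c_j]=\ell_jE[1/c_j].$$

The last expectation counts the chords, integrated over lines and levels. By the one-dimensional coarea formula, it equals $\frac12V_{g_j}(\rho)$. This proves (ii).

If $\rho$ is even, the step sends $(-y_j,\lambda)$ to $(-y_{j-1},\lambda)$ with the same $d_j$. Hence $(y_{j-1},y_j,d_j)$ and $(-y_j,-y_{j-1},d_j)$ have the same law, which gives (iii). ■

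Let $\mathcal R$ be the set of states reachable in time at most $T$, and define

$$h_-=\inf_{x\in\mathcal R}h(x),\qquad h_+=h\Big(\bigcup_{x\in\mathcal R}D(x),\,K\Big).$$

**Proposition 3.1.** For every $T>0$ and $\varepsilon>0$,

$$N(\varepsilon)\le20\,e^{\Lambda T}(h_++\Lambda FT)\,T/\varepsilon . \tag{5}$$

*Proof.* If $h_+=0$, all modes agree on $\mathcal R$ and no switching is needed. Otherwise let $\delta=\varepsilon/[10e^{\Lambda T}(h_++\Lambda FT)]$. Fix $\sigma$, write $x=x_\sigma$, and take a grid of mesh at most $\delta$. Fix a reference mode $o$, and put

$$w_j=(f_{\alpha_j}-f_o)(x(s_{j-1})),\qquad g_j=(1,w_j).$$

Let $\rho$ be the product of two densities. The first is $\delta^{-1}\cos^2(\pi t/2\delta)$ on $(-\delta,\delta)$, whose variation is $2/\delta$. The second is supported in $h_+\delta K$ and has $V_{w_j}\le2/\delta$ for all $j$; it exists by Eq. (3) and dilation. Then $V_{g_j}(\rho)\le4/\delta$. By Lemma 3.1, some outcome of the algorithm satisfies $\#\sigma'\le2T/\delta$ and

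$$|t_j-s_j|\le2\delta,\qquad\Big\|\sum_{i\le j}(d_i-\ell_i)w_i\Big\|\le2h_+\delta\qquad\text{for all }j. \tag{6}$$

It remains to estimate the error. Let $W(t)$ and $W'(t)$ be the integrals over $[0,t]$ of the vector $w_j$ of the cell in use under $\sigma$ and under $\sigma'$, respectively. If $\sigma'$ uses cell $j$ at time $t$, then $|t-s_{j-1}|\le3\delta$ and $|t-t_{j-1}|\le5\delta$. Since $\|w_i\|\le h_+$, Eq. (6) gives $\|W'(t)-W(t)\|\le10h_+\delta$.

Replacing $x(s_{j-1})$ by $x(t)$ changes the two integrands by at most $6\Lambda F\delta$ and $2\Lambda F\delta$. Consequently,

$$\Big\|\int_0^t\big(f_{\sigma'(s)}-f_{\sigma(s)}\big)(x(s))\,ds\Big\|\le10h_+\delta+8\Lambda FT\delta .$$

Gronwall's inequality now yields $\|x_{\sigma'}(t)-x(t)\|\le\varepsilon$. ■

For instance, take the maximum norm, and suppose that any two modes differ in at most $d$ coordinates, by at most $1$ in each. Then $h_+\le\pi\sqrt d$ by Lemma 2.1(iv), whatever the numbers of states and modes.

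## IV. Optimality of the Switching Rate

We next show that no method improves on this rate by more than a constant factor, even with full knowledge of the schedule. The argument compares two volumes, and it rests on two lemmas about constant modes $v_\alpha$. In these lemmas, $h=h(\{v_\alpha-v_\beta\},K)>0$, trajectories start at the origin, and the distance between curves is $\max_t\|\cdot\|$.

Put $c_1=96e^2$ and $\ell=c_1/h$. Given a word $\alpha_1\beta_1\cdots\alpha_M\beta_M$ and $a\in[-1,1]^M$, apply in turn $\alpha_j$ for time $\ell(1+a_j)$ and $\beta_j$ for time $\ell(1-a_j)$. Denote the resulting trajectory by $X_a$. Its duration is $S=2\ell M$.

**Lemma 4.1.** For every $M$ there is a word with the following property. If $a$ is uniform on $[-1,1]^M$, then for every curve $Z$ the probability that $X_a$ is at distance less than $8$ from $Z$ is at most $2^ne^{-M}$.

*Proof.* We begin with a smoothing estimate. Let $\psi$ be log-concave with $\|\psi\|_2=1$, let $\rho=\psi^2$, and suppose that $V_w(\rho)\ge\kappa>0$. Define

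$$G(s)=\int\min\{\rho(y),\rho(y+sw)\}\,dy=1-\tfrac12\|\rho(\cdot+sw)-\rho\|_1 .$$

Marginals of log-concave functions are log-concave [10], so $G$ is log-concave. Since $G(0)=1$, we have $G(s)\le G(s/k)^k$ for every positive integer $k$. Letting $k\to\infty$ gives $G(s)\le e^{-\kappa|s|/2}$. (For convex bodies, this kind of overlap estimate appears in [13].) By the Cauchy–Schwarz inequality,

$$\int\psi(y)\psi(y+sw)\,dy\le\sqrt{2G(s)}\le\sqrt2\,e^{-\kappa|s|/4}.$$

Let $P_w\psi(y)=\frac12\int_{-1}^1\psi(y-b\ell w)\,db$. The difference of two independent uniform variables on $[-1,1]$ has density at most $\frac12$. Hence

$$\|P_w\psi\|_2^2\le\frac{\sqrt2}{2}\int_{\mathbb R}e^{-\kappa\ell|s|/4}ds\le\frac6{\kappa\ell}. \tag{7}$$

We now choose the word greedily. Put $K'=16K$ and $\psi_0=\mathbf 1_{K'}$. Suppose that $\psi_{j-1}$ is log-concave and vanishes outside $K'$. By Lemma 2.1(ii), some $w_j=v_{\alpha_j}-v_{\beta_j}$ satisfies

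$$V_{w_j}\big(\psi_{j-1}^2/\|\psi_{j-1}\|_2^2\big)\ge h/16 .$$

Set $\psi_j=\mathbf 1_{K'}P_{w_j}\psi_{j-1}$, which is again log-concave and nonzero. Eq. (7) gives $\|\psi_j\|_2\le e^{-1}\|\psi_{j-1}\|_2$. It follows that $\int\psi_M\le e^{-M}\operatorname{vol}(K')$.

On the other hand,

$$\int\psi_M=\int\Pr\Big(y+\ell\sum_{i\le j}a_iw_i\in K'\ \text{ for } j=0,\dots,M\Big)dy .$$

Let $Q_0$ be the set of $a\in[-1,1]^M$ for which all the sums $\ell\sum_{i\le j}a_iw_i$ lie in $8K$. Restricting the integral to $y\in8K$ shows that $\Pr(Q_0)\le2^ne^{-M}$.

Finally, $X_a(2\ell j)=X_0(2\ell j)+\ell\sum_{i\le j}a_iw_i$. The set $Q$ of those $a$ with $\|X_a(2\ell j)-Z(2\ell j)\|<8$ for all $j$ is therefore convex, and $\frac12(Q-Q)\subset Q_0$. The Brunn–Minkowski inequality gives $\Pr(Q)\le\Pr(Q_0)$. ■

**Lemma 4.2.** Fix a sequence of modes $\alpha_0,\dots,\alpha_k$, with $k\ge1$. The trajectories $X^\tau$ on $[0,S]$ with this sequence and with switching times $0\le\tau_1\le\dots\le\tau_k\le S$ can be covered by at most

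$$\big(3e(hS/k+3)\big)^k$$

closed balls of radius $4$.

*Proof.* Let $w_i=v_{\alpha_{i-1}}-v_{\alpha_i}$, and define

$$P=\Big\{b\in[-1/h,1/h]^k:\ \Big\|\sum_{i\le j}b_iw_i\Big\|\le2\ \text{ for all }j\Big\}.$$

We first show that $\operatorname{vol}(P)\ge(3h)^{-k}$.

Choose an admissible $\rho$ with $V_{w_i}(\rho)\le2h$ for all $i$. For $w_i\ne0$, use a family of parallel hyperplanes to cut every line $\{y+sw_i\}$ into segments of $s$-length $1/h$. Draw $y_0$ from $\rho$. Then draw $y_i=y_{i-1}+b_iw_i$ from $\rho$, conditioned on the segment $I$ that contains $y_{i-1}$. Each $y_i$ has density $\rho$, so $b\in P$ almost surely.

Given the past, the density of $b_i$ is at most $B_i=\sup_I\rho\big/\int_I\rho\,ds$. On each segment,

$$\sup_I\rho\le h\int_I\rho\,ds+\int_I|w_i\cdot\nabla\rho|\,ds .$$

Summing over segments and integrating over lines gives $E\,B_i\le h+V_{w_i}(\rho)\le3h$. If $w_i=0$, take instead $b_i$ uniform on $[0,1/h]$ and $B_i=h$.

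Let $\varphi$ be the conditional density of $b$ given $y_0$. Then $\varphi(b)\le\prod_iB_i$, and Jensen's inequality gives

$$\operatorname{vol}(P)\ge E\frac1{\varphi(b)}\ge\exp\Big(-\sum_iE\log B_i\Big)\ge(3h)^{-k}.$$

Now take a maximal family of points $\tau$ in the simplex whose translates $\tau+P$ are disjoint. These translates lie in the set

$$\{t\in\mathbb R^k:\ t_i-t_{i-1}\ge-2/h\text{ for all }i,\ \ t_k\le S+1/h\},\qquad t_0=0 .$$

Its volume is $(S+(2k+1)/h)^k/k!\le(e(S/k+3/h))^k$. Hence the family has at most the stated number of points.

By maximality, every point of the simplex has the form $\tau+b$, with $\tau$ in the family and $b\in2P$. We have $X^\tau(t)=tv_{\alpha_0}-\sum_i(t-\tau_i)_+w_i$, and so

$$X^{\tau+b}(t)-X^\tau(t)=\int_0^1\ \sum_{i:\ \tau_i+\theta b_i<t}b_iw_i\ d\theta .$$

The coordinates of $\tau+\theta b$ are ordered. Thus the integrand is an initial partial sum of the $b_iw_i$, and its norm is at most $4$. ■

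We return to the nonlinear system in Eq. (1).

**Proposition 4.1.** There is an absolute constant $c>0$ such that, for every $T>0$,

$$\liminf_{\varepsilon\downarrow0}\varepsilon N(\varepsilon)\ge c\,h_-T,\qquad\liminf_{\varepsilon\downarrow0}\varepsilon N^*(\varepsilon)\ge\frac{c\,h_-T}{\log m}. \tag{8}$$

*Proof.* Assume $h_->0$. We construct finitely many blocks that are hard to approximate, and then concatenate them.

*(I). Construction of the blocks.* Let $C_1=3e(2c_1+3)$, and choose $\delta\in(0,1)$ with $\delta\log(C_1/\delta)\le1/5$. For the bound on $N^*$, require also $\delta\log m\le1/5$. Thus $\delta$ can be an absolute constant in the first case, and an absolute constant divided by $\log m$ in the second.

For a large integer $M$, put

$$k=\lfloor\delta M\rfloor,\qquad \bar S=2c_1M/h_-,\qquad \eta=\frac1{4(1+\Lambda)\bar S}.$$

Let $\mathcal G\subset\mathcal R$ be an $\eta$-net of $\mathcal R$. It can be chosen with $O(M^n)$ points, where the implied constant may depend on the system and on $T$. For each $z\in\mathcal G$, apply Lemma 4.1 to the frozen modes $f_\alpha(z)$. This gives a word of length $2M$ and a duration $S_z=2c_1M/h(z)\le\bar S$.

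Define a family $\mathcal W$ of mode sequences of length at most $k+1$ as follows. For $N^*$, it contains all such sequences, and so it has at most $2m^{k+1}$ members. For $N$, it contains those that are subsequences of a concatenation of two of the chosen words. It then has at most $|\mathcal G|^2(4eM/(k+1))^{k+1}$ members.

In either case, we can fix $M$ so large that

$$|\mathcal W|\le e^{M/4},\qquad(C_1M/k)^k\le e^{M/4},\qquad2^ne^{-M/2}<1,\qquad k\ge\delta M/2 .$$

Fix $z\in\mathcal G$, and pad shorter sequences by repeating their last mode. By Lemma 4.2, all frozen trajectories on $[0,S_z]$ with a sequence in $\mathcal W$ are covered by $e^{M/2}$ balls of radius $4$. By Lemma 4.1 and a union bound, some $a(z)\in(-1,1)^M$ has $X_{a(z)}$ at distance at least $8$ from all their centers. Hence

$$X_{a(z)}\text{ is at distance more than }3\text{ from every frozen trajectory with a sequence in }\mathcal W. \tag{9}$$

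*(II). Construction of the schedule.* Let $\varepsilon$ be so small that $\Lambda\bar S(\eta+\varepsilon F\bar S+\varepsilon)\le\frac12$. Starting at time $0$, repeatedly choose $z\in\mathcal G$ within $\eta$ of the current state, and apply the schedule of $X_{a(z)}$ with all durations multiplied by $\varepsilon$. Stop at time $T$. The resulting schedule $\sigma$ has $B\ge T/(\varepsilon\bar S)-1$ complete blocks, and at most one incomplete block.

Suppose that $x_{\sigma'}$ is within $\varepsilon$ of $x_\sigma$. Consider a complete block, which starts at a time $t_*$ and is associated with a point $z$. On this block both trajectories stay within $\eta+\varepsilon F\bar S+\varepsilon$ of $z$. Thus each of the two curves

$$s\mapsto\big(x(t_*+\varepsilon s)-x(t_*)\big)/\varepsilon,\qquad x=x_\sigma\text{ or }x_{\sigma'},$$

is within $\frac12$ of the corresponding frozen trajectory. The two curves are within $2$ of each other, so the frozen trajectories are within $3$. By Eq. (9), the mode sequence of $\sigma'$ on the interior of this block does not belong to $\mathcal W$.

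*(III). Counting.* In the case of $N^*$, every complete block therefore contains more than $k$ switching times of $\sigma'$.

In the case of $N$, the pieces of $\sigma'$ are drawn in order from at most $B+1$ concatenated words. Let $q_i$ be the difference between the indices of the last and the first word that $\sigma'$ uses on the interior of block $i$. Then $\sum_iq_i\le B$, so at least $B/2$ complete blocks have $q_i\le1$. On such a block, a sequence of length at most $k+1$ would belong to $\mathcal W$. Each of these blocks therefore contains more than $k$ switching times.

In both cases $\#\sigma'\ge kB/2$. The lower limit in Eq. (8) is thus at least $kT/(2\bar S)\ge\delta h_-T/(8c_1)$. ■

**Theorem 4.1.** There are absolute constants $c,C>0$ with the following property. Let finitely many modes satisfy Eq. (2) in an arbitrary norm, and suppose that they do not all agree at $x_0$. Then there is $T_0>0$, depending on the system and the norm, such that for every $T<T_0$ and all sufficiently small $\varepsilon$,

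$$c\,\frac{\omega(x_0)T}{\varepsilon}\ \le\ N(\varepsilon)\ \le\ C\,\frac{\omega(x_0)T}{\varepsilon}. \tag{10}$$

If the modes are constant vectors, one can take $T_0=\infty$.

*Proof.* By Lemma 2.1(i), $h(x_0)>0$. By Lemma 2.1(iii), both $h_-$ and $h_+$ tend to $h(x_0)$ as $T\downarrow0$. Choose $T_0$ so that, for $T<T_0$,

$$h_-\ge\tfrac12h(x_0),\qquad h_+\le2h(x_0),\qquad\Lambda T\le1,\qquad\Lambda FT\le h(x_0).$$

For constant modes these inequalities hold for every $T$, with $\Lambda=0$. Eq. (10) follows from Propositions 2.1, 3.1 and 4.1. ■

## V. Enhancements and Extensions

**The value of mode insertion.** The number $N^*(\varepsilon)$ allows modes to be inserted and reordered at will. The next result identifies the largest possible benefit.

**Theorem 5.1.** There are absolute constants $c,C>0$ such that the following hold.

(i). Under the assumptions of Theorem 4.1, for $T<T_0$ and sufficiently small $\varepsilon$,

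$$N^*(\varepsilon)\le N(\varepsilon)\le C(\log m)\,N^*(\varepsilon).$$

(ii). For every $n\ge2$ there is a system of $m$ constant modes, with $n\le m\le4^n$, such that in the $\ell_1$ norm $N(\varepsilon)\ge c(\log m)N^*(\varepsilon)$ for every $T$ and sufficiently small $\varepsilon$.

*Proof.* Part (i) follows from Eq. (10), Proposition 2.1, and the second bound in Eq. (8).

For (ii), take as modes all vectors $(k_1,\dots,k_n)/n$ whose entries $k_i$ are nonnegative integers with sum $n$. There are $\binom{2n-1}{n}\le4^n$ of them, and they include the unit vectors. Eqs. (4) and (8) give $N(\varepsilon)\ge cnT/\varepsilon$ for small $\varepsilon$. It suffices to show that $N^*(\varepsilon)\le4T/\varepsilon$.

We use one mode on each interval of length $s=\varepsilon/4$. At the endpoints we maintain the property that the coordinates of the error $E=x_\sigma-x_{\sigma'}$ sum to zero and are at least $-s/n$.

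Let $\Delta$ be the increment of $x_\sigma$ on the next interval, and put $b=(n/s)(E+\Delta)$. Then $b_i\ge-1$ and $\sum_ib_i=n$. The integers $\lfloor b_i+1\rfloor$ are nonnegative and have sum at least $n$. Hence there is a mode with $k_i\le b_i+1$ for all $i$, and this mode preserves the property.

Thus $\|E\|_1\le2s$ at the endpoints. Since all modes have norm $1$, we have $\|E\|_1\le4s$ at all times, with any mode on a final shorter interval. ■

**The cost functional.** Consider now, as in [4],

$$J(\sigma)=\int_0^TL(x_\sigma(t))\,dt .$$

From here on we use the Euclidean norm, and both $T<\infty$ and the set $A$ are arbitrary. Assume that the following are all bounded by a number $\Lambda_0$: the quantities $|f_\alpha|$ and $|\nabla L|$, the operator norms of $Df_\alpha$, and the Lipschitz constants of $Df_\alpha$ and $\nabla L$. The constants denoted by $C$ or implied by $O(\cdot)$ now depend only on $\Lambda_0$ and $T$.

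Fix $\sigma$, write $x=x_\sigma$, and let $p$ be the costate of [4],

$$\dot p=-Df_{\sigma(t)}(x)^Tp-\nabla L(x),\qquad p(T)=0 .$$

We apply the merging algorithm to the curve $\gamma(t)=(t,x(t),p(t))$ in $\mathbb R^{2n+1}$. Let $H_\sigma$ be the switching constant of the set of its one-sided velocities, for the Euclidean unit ball. These velocities have norms between $1$ and $C$. By Lemma 2.1,

$$1\le H_\sigma\le C\sqrt n . \tag{11}$$

Take a grid of mesh at most $\eta\le1$, and write $x_j=x(s_j)$ and $p_j=p(s_j)$. Define

$$g_j=(1,v_j,q_j)=\frac{\gamma(s_j)-\gamma(s_{j-1})}{\ell_j},\qquad E_j=\sum_{i\le j}(d_i-\ell_i)g_i,\qquad R=\max_j|E_j| .$$

Superscripts $x$ and $p$ denote the corresponding blocks of coordinates.

**Lemma 5.1.** For any durations $d_j\ge0$ with $t_M\le3T$, the associated merger satisfies $\max_t|x_{\sigma'}-x|=O(R+\eta)$, and

$$J(\sigma')-J(\sigma)=\sum_j(d_j-\ell_j)\big(L(x_{j-1})-L(x_M)\big)-\frac12\sum_jd_j\,q_j\cdot(E^x_{j-1}+E^x_j)+O(R^2+\eta). \tag{12}$$

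*Proof.* Note that $R=O(1)$. Let $\xi$ be the trajectory of the new schedule before its restriction to $[0,T]$. Let $(t,X(t),P(t))$ be the polygon that starts at $\gamma(0)$ and has velocity $g_j$ on $[t_{j-1},t_j]$.

At time $t_j$ the polygon equals $\gamma(s_j)+E_j$. On the $j$th piece it is therefore within $O(R+\eta)$ of $\gamma(s_{j-1})$. Moreover,

$$v_j=f_{\alpha_j}(x_{j-1})+O(\eta),\qquad q_j=-Df_{\alpha_j}(x_{j-1})^Tp_{j-1}-\nabla L(x_{j-1})+O(\eta).$$

Gronwall's inequality gives $\xi-X=O(R+\eta)$ on $[0,t_M]$. Since $|t_j-s_j|\le R$ for all $j$, the first assertion follows.

On the $j$th piece, Taylor expansion at $x_{j-1}$ gives

$$L(\xi)+P\cdot\big(f_{\alpha_j}(\xi)-v_j\big)=L(x_{j-1})-q_j\cdot(\xi-x_{j-1})+O(R^2+\eta).$$

Adding $q_j\cdot(\xi-X)$ to both sides, we obtain

$$L(\xi)+\frac d{dt}\big[P\cdot(\xi-X)\big]=L(x_{j-1})-q_j\cdot(X-x_{j-1})+O(R^2+\eta).$$

Integrate over $[0,t_M]$. The boundary term vanishes at $0$. At $t_M$ it is $O(R^2+\eta)$, because $P(t_M)=E_M^p$. The mean of $X-x_{j-1}$ on the $j$th piece is $\frac12(E^x_{j-1}+E^x_j+\ell_jv_j)$. Hence

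$$\int_0^{t_M}L(\xi)\,dt=\sum_jd_jL(x_{j-1})-\frac12\sum_jd_j\,q_j\cdot(E^x_{j-1}+E^x_j)+O(R^2+\eta).$$

Changing the upper limit to $T$ subtracts $(t_M-T)L(x_M)+O(R^2+\eta)$. Finally, $t_M-T=\sum_j(d_j-\ell_j)$ and $J(\sigma)=\sum_j\ell_jL(x_{j-1})+O(\eta)$. Eq. (12) follows. ■

**Theorem 5.2.** Under the above assumptions on the modes and on $L$, the following hold.

(i). For every schedule $\sigma$ and every real $N>0$, there is a random merger $\sigma'$ such that, with $\mu=\min\{1/N,H_\sigma^2/N^2\}$,

$$E\,\#\sigma'\le N,\qquad E\max_t|x_{\sigma'}-x_\sigma|^2\le C\mu,\qquad|E\,J(\sigma')-J(\sigma)|\le C\mu .$$

(ii). For every finite mode sequence and every integer $N\ge1$, the minimum of $J$ over the switching times increases by at most

$$C\min\{1/N,\ n/N^2\} \tag{13}$$

when at most $N$ switching times are allowed to remain. The same bound holds for the infimum over all schedules.

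(iii). The order in Eq. (13) cannot be improved for any $n$ and $N$, even with a free choice of the mode sequence.

*Proof.* (i). If $N<2$, then $\mu\ge\frac14$, and a merger with a single mode suffices. Let $N\ge2$, and take $\eta\le\mu$.

Suppose first that $N\ge H_\sigma^2$, and put $r=TH_\sigma/N\le T$. Each $g_j$ is an average of velocities of $\gamma$. Hence there is an even $C^1$ density, supported in the ball of radius $r$, with $V_{g_j}\le2H_\sigma/r$ for all $j$. Run the merging algorithm with this density. Lemma 3.1 gives $E\,\#\sigma'\le N$, $R\le2r$ and $t_M\le3T$.

The first sum in Eq. (12) has mean zero. Since $E_j=y_j-y_0$ and $\sum_jd_jq_j=E_M^p-p(0)$, we have

$$\frac12\sum_jd_j\,q_j\cdot(E^x_{j-1}+E^x_j)=\frac12\sum_jd_j\,q_j\cdot(y^x_{j-1}+y^x_j)+y_0^x\cdot p(0)-y_0^x\cdot E_M^p .$$

The first term on the right has mean zero by Lemma 3.1(iii). The second has mean zero because $\rho$ is even, and the third is $O(r^2)$. As $r^2=T^2\mu$, Lemma 5.1 gives the assertion.

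Suppose next that $N<H_\sigma^2$. Here we use Maurey's sampling argument [9]. Divide $[0,T]$ into $\lfloor N\rfloor$ equal windows, and include their endpoints in the grid. Independently in each window, select one cell with probability proportional to $\ell_j$, and give it the whole duration of the window. Then $\#\sigma'\le N$, $t_M=T$ and $E\,d_j=\ell_j$.

At the ends of the windows, $E_j$ is a sum of independent centered vectors of norm $O(1/N)$. Inside a window it changes by $O(1/N)$. Doob's inequality gives $E\,R^2=O(1/N)$. The value of $E_j$ at the start of a window is centered and independent of the durations in that window. Hence the second sum in Eq. (12) has mean $O(1/N)$, and Lemma 5.1 applies again.

(ii). Let $\sigma$ minimize $J$ over the closed simplex of switching times, and apply part (i) with $N/2$. Then $J(\sigma')-J(\sigma)\ge0$, and $\#\sigma'\le N$ with probability at least $\frac12$. On some outcome in this event, $J(\sigma')-J(\sigma)$ is at most twice its mean. Eq. (11) now gives Eq. (13). Taking the infimum over mode sequences proves the last assertion.

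(iii). Put $q=\min\{n,N\}$ and $x_0=0$. Use the modes $0,1,\dots,q$, with

$$\dot x_i=\mathbf 1_{\{\sigma=i\}}-\frac1{q+1},\qquad i=1,\dots,q,$$

and keep the other coordinates at zero. Let $L(x)=|x|^2$ on the ball of radius $T$, which contains the reachable set, and let $L(x)=2T|x|-T^2$ outside it. The assumptions hold with $\Lambda_0$ depending only on $T$. Fast round-robin schedules show that $\inf J=0$.

Now let $\#\sigma\le N$, and suppose that mode $i$ is used $k_i$ times. Then $x_i$ has at most $2k_i+1$ linear pieces, each with slope of modulus at least $1/(q+1)$. Therefore

$$\int_0^Tx_i^2\,dt\ge\frac{T^3}{12(q+1)^2(2k_i+1)^2}.$$

We have $\sum_i(2k_i+1)\le2N+2+q\le5N$. By convexity, $J(\sigma)\ge qT^3/(1200N^2)$. ■

For smooth convexified controls, an error of order $N^{-2}$ is familiar from symmetric splitting [15], which reorders the modes and uses each of them in every step. Theorem 5.2 keeps the given order, needs no regularity of the schedule, and does not depend on the number of modes.

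## VI. Conclusions

This paper determined the local rate at which switching times must be retained in a switched system. For small tolerances and the worst schedule, the rate equals, up to absolute constants, a fundamental frequency of the tolerance set. A single pass through the schedule attains it, and inserting modes improves it by at most a factor of order $\log m$. Applied to the state and the costate together, the same algorithm gives a bound on the loss in optimal cost that is sharp in the worst case, jointly in the dimension and the number of switching times.

Two questions remain open. For nonconstant modes on long horizons, the bounds in Eqs. (5) and (8) hold but need not match. Also, the bound in Eq. (13) is sharp over the class of problems, and we have not identified the corresponding constant for each individual cost.
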